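\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathcal R}
\newcommand{\HH}{\mathbf H}

\title{Functional high-index saddle dynamics for non-convex elliptic optimal control: Nonlinear stability from transversal and random initial directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional high-index saddle dynamics (FHiSD) of Du, Liu, Zhang and Zheng searches for an index-$k$ saddle point by evolving a primary variable together with $k$ directions. Their stability theorem concerns its linearization at the unstable eigenfunctions. We analyze the nonlinear dynamics, with the primary variable near a stationary point and with arbitrary orthonormal directions, for functionals whose Hessian satisfies a G\aa rding inequality and Lipschitz conditions in the $L^2$ distance. We prove that the stationary point is exponentially stable for given initial directions if and only if it is nondegenerate of index $k$ and the directions are transversal to its stable subspace. The rate obtained is optimal. For nondegenerate Gaussian directions and the worst initial point at a small distance $r$, the probability of failing to converge within a small fixed ball has exact order $r^{1+\theta}$ if $\theta<1$, and is $r^{2-o(1)}$ if $\theta=1$. Here $\theta$ is the ratio of the smaller to the larger modulus of the $k$th and $(k+1)$st Hessian eigenvalues. The results apply to non-convex elliptic optimal control in dimensions up to three under global Lipschitz conditions on the control nonlinearity. Under local Lipschitz conditions in one dimension, we prove slightly weaker convergence results for $H^1$ data.
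\end{abstract}

\noindent\textbf{Keywords:} optimal control, saddle dynamics, nonlinear stability, random initialization, exterior algebra

\noindent\textbf{MSC Classification:} 49M41, 65K10, 37L15

\section{Introduction}

\subsection{Motivations}
A non-convex optimal control problem may have many stationary points, and its saddle points indicate how the local optimal controls are connected. In Euclidean spaces, saddle points can be computed by the gentlest ascent dynamics \cite{EZ} and the high-index saddle dynamics (HiSD) \cite{YZZ}, on which the solution landscape method is built \cite{YYZ}. Du, Liu, Zhang and Zheng \cite{DLZZ} carried this approach over to functionals $J$ on $V:=H_0^1(\Omega)$. Their functional high-index saddle dynamics (FHiSD) is
\begin{equation}\label{fhisd}
\left\{
\begin{aligned}
\dot w&=-J'(w)+2\sum_{i=1}^k\langle J'(w),v_i\rangle v_i,\\
\dot v_i&=-J''(w)v_i+\langle J''(w)v_i,v_i\rangle v_i+2\sum_{j<i}\langle J''(w)v_i,v_j\rangle v_j,\quad 1\le i\le k,
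\end{aligned}\right.
\end{equation}
with $w(0)=w_0$ and $L^2$-orthonormal initial directions $v_i(0)=v_i^0$. Here $\langle\cdot,\cdot\rangle$ pairs $V'$ with $V$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and also use $\|\cdot\|$ for operator norms on $L^2$.

Let $w^*$ be a stationary point, and let $\mu_1\le\mu_2\le\cdots$ and $e_1,e_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $J''(w^*)$. We call $w^*$ a nondegenerate index-$k$ saddle point if $\mu_k<0<\mu_{k+1}$, and we then set
\[
\alpha:=\min\{|\mu_k|,\mu_{k+1}\},\quad \bar\alpha:=\max\{|\mu_k|,\mu_{k+1}\},\quad \nu:=\alpha+\bar\alpha,\quad \theta:=\alpha/\bar\alpha .
\]
The initial directions are transversal if
\[
\Delta:=\big|\det\big((v_i^0,e_j)\big)_{i,j\le k}\big|>0,
\]
that is, if their span meets the stable subspace only at zero.

The main stability theorem of \cite{DLZZ} (Theorem 3.2 there, applied to optimal control in Theorem 4.3) characterizes index-$k$ saddle points through the exponential stability of the linearization of \eqref{fhisd} at $(w^*,e_1,\dots,e_k)$. Its proof takes the negative eigenvalues to be simple. For semilinear elliptic problems, linear stability and finite element error estimates are studied in \cite{ZZZ1,ZZZ2}. In finite dimensions there are nonlinear results. Repeated eigenvalues are treated in \cite[Remark 4.3]{HSZZ}, and critical manifolds in \cite{LYZZ}. The closest result is that of Shi, Zhang, Zheng and Zhu \cite[Theorem 4.2]{SZZZ}, who give an explicit basin of attraction for the coupled HiSD with any positive relaxation parameters. They require the initial projection error of the directions to be smaller than a quarter of the reciprocal condition number of the Hessian, and this tolerance vanishes for differential operators.

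These stability results all start from directions close to the unstable subspace of the saddle point that is being sought. In a landscape computation the directions are inherited from another stationary point, and they need not be close to that subspace. Some restriction on $w_0$ is unavoidable for saddle dynamics in general \cite{LO}; see \cite{SWZZZ} for a modified dynamics with nonlocal properties. We determine which restriction on the directions is needed. The difficulty is that wrong directions drive $w$ away from $w^*$ while they are being corrected, and this motion in turn perturbs the directions.

\subsection{Non-convex optimal control model}
We apply the analysis to the model of \cite{DLZZ},
\begin{equation}\label{ocp}
\min_{u\in H_0^1(\Omega)}\hat J(u):=\frac12\|y_u-y_d\|^2+\frac\lambda2\|u\|_{H^1(\Omega)}^2,
\end{equation}
where the state $y=y_u$ solves
\begin{equation}\label{state}
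\mathcal Ay+d(x,y)=g(x,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded $C^{1,1}$ domain, $y_d\in L^2(\Omega)$ and $\lambda>0$. The operator $\mathcal Ay=-\sum\partial_i(a_{ij}\partial_jy)+cy$ is symmetric, elliptic and coercive, with $a_{ij}\in C^1(\overline\Omega)$ and $c\in L^\infty(\Omega)$.

\subsection{Contributions of the work}
The general results assume a G\aa rding inequality (H1) and Lipschitz conditions (H2) on the Hessian, stated in Section \ref{sec3}.

\begin{itemize}
\item We prove that $w^*$ is exponentially stable for the nonlinear FHiSD with given initial directions if and only if it is a nondegenerate index-$k$ saddle point and $\Delta>0$ (Theorem \ref{main}). For a constant $\rho_1$ independent of the directions,
\[
\|w_0-w^*\|\le\rho_1\Delta\quad\Longrightarrow\quad\|w(t)-w^*\|\le4\Delta^{-1}e^{-\alpha t}\|w_0-w^*\| .
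\]
The data need only lie in $L^2$, and eigenvalues may be repeated. The rate $\alpha$ is optimal for every $J$, and the power of $\Delta^{-1}$ cannot be lowered in general.

\item We show that no information on the eigenfunctions is needed. For nondegenerate Gaussian directions and the worst $w_0$ at a small distance $r$ from such a saddle point, the probability of failing to converge within a small fixed ball has exact order $r^{1+\theta}$ if $\theta<1$, and is $r^{2-o(1)}$ if $\theta=1$ (Theorem \ref{random}). The upper and lower bounds both hold for every $J$ satisfying (H1)--(H2).

\item We verify (H1)--(H2) for \eqref{ocp}--\eqref{state} under Assumptions A and C of \cite{DLZZ}, and obtain convergence of the controls in $H^1$. Under their local Assumption B for $n=1$, we prove convergence for $H^1$ data in a smaller radius, and the upper probability bound with any exponent below $1+\theta$ (Theorem \ref{control}).
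\end{itemize}

To our knowledge, the first two results are also new for HiSD in $\mathbb R^N$. Their proofs rest on one observation. Let $\omega$ be a suitable multiple of $v_1\wedge\dots\wedge v_k$. Then $\omega$, its exterior product with $w-w^*$ and its contraction with $w-w^*$ all solve the same linear parabolic equation, up to terms that vanish for quadratic $J$.

Several ingredients have precedents. For a fixed matrix, transversality is the classical condition under which Oja's flow finds the dominant eigenspace \cite{YHM}. The evolution of volume elements is standard in attractor theory \cite{Temam}. The link between $k$-forms and index-$k$ stationary points goes back to Witten \cite{Witten}, and it is used for stochastic saddle search in \cite{TTK,LP}.

Section \ref{sec2} estimates the Hessian of $\hat J$. Section \ref{sec3} analyzes the FHiSD for general functionals, and Section \ref{sec4} returns to optimal control. Section \ref{sec5} gives two examples on sharpness, and Section \ref{sec6} concludes.

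\section{Analysis of optimal control}\label{sec2}
We recall the assumptions of \cite{DLZZ}. Both $d$ and $g$ are Carath\'eodory functions of class $C^3$ in the second variable, and all Lipschitz bounds below are uniform in $x$.

\medskip
\noindent\textbf{Assumption A.} We have $d_y\ge0$. For $0\le j\le2$, $D_y^jd(\cdot,0)$ is bounded and $D_y^jd(x,\cdot)$ is Lipschitz on bounded sets.

\smallskip
\noindent\textbf{Assumption B} ($n=1$). For $0\le j\le2$, $D_u^jg(x,\cdot)$ is Lipschitz on bounded sets, and $|g|$ is bounded by the sum of an $L^2$ function of $x$ and a polynomial in $|u|$.

\smallskip
\noindent\textbf{Assumption C} ($n\le3$). We have $g(\cdot,0)\in L^2(\Omega)$, and $D_u^jg(x,\cdot)$ is globally Lipschitz for $0\le j\le2$.
\medskip

Let $\mathcal L_u:=\mathcal A+d_y(\cdot,y_u)$ with Dirichlet conditions, and let $p_u:=\mathcal L_u^{-1}(y_u-y_d)$ be the adjoint state. By \cite[Theorem 4.1]{DLZZ}, Assumption A together with B or C gives $\hat J\in C^2(V)$ and
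\begin{equation}\label{hess}
\langle\hat J''(u)\phi,\chi\rangle=\lambda(\phi,\chi)_{H^1}+(S_u\phi,\chi),
\end{equation}
where
\[
S_u\phi:=p_ug_{uu}(\cdot,u)\phi+g_u(\cdot,u)T_u\big(g_u(\cdot,u)\phi\big),\qquad T_u:=\mathcal L_u^{-1}\big(1-p_ud_{yy}(\cdot,y_u)\big)\mathcal L_u^{-1}.
\]
The estimates in \cite[Lemma 4.2]{DLZZ} are made at a single control. We need to compare two controls that are close only in $L^2$.

\begin{lemma}\label{lip}
Under Assumptions A and C, for $u,\tilde u\in V$ with $\|u\|,\|\tilde u\|\le M$ we have $\|S_u\|\le C(M)$, $\|y_u-y_{\tilde u}\|_{H^2}\le C(M)\|u-\tilde u\|$, and
\begin{equation}\label{Slip}
|((S_u-S_{\tilde u})\phi,\chi)|\le C(M)\Big(\int_\Omega|u-\tilde u||\phi||\chi|\,dx+\|u-\tilde u\|\|\phi\|\|\chi\|\Big),\quad\phi,\chi\in L^2(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
By Assumption C, $\|g(\cdot,u)\|\le C(M)$, and $g_u,g_{uu}$ are bounded and Lipschitz. The standard theory of monotone elliptic equations \cite[Chapter 4]{Tr} and $H^2$ regularity bound $y_u$ in $H^2\hookrightarrow L^\infty$. The difference $y_u-y_{\tilde u}$ solves a linear equation for $\mathcal A$ plus a bounded nonnegative potential, with right-hand side $g(\cdot,u)-g(\cdot,\tilde u)$. This gives the estimate for the states.

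The operators $\mathcal L_u^{-1}:L^2\to H^2$ are uniformly bounded. By the resolvent identity they are Lipschitz in $u$ for the $L^2$ distance. Hence $p_u\in L^\infty$ and the symmetric operators $T_u:L^2\to L^\infty$ are also bounded and Lipschitz in $u$, and $\|S_u\|\le C(M)$.

Now replace $u$ by $\tilde u$ in $S_u$ one factor at a time. Changing $g_{uu}$ gives the integral in \eqref{Slip}, and changing $p_u$ or $T_u$ gives the second term. Changing either factor $g_u$ also gives the second term, by the symmetry of $T_u$ and the bound
\[
\big|\big((g_u(\cdot,u)-g_u(\cdot,\tilde u))\phi,T_uf\big)\big|\le C\|u-\tilde u\|\|\phi\|\|T_uf\|_{L^\infty}.\qedhere
\]
\end{proof}

\section{Functional high-index saddle dynamics}\label{sec3}
Fix $k\ge1$, a functional $J\in C^2(V)$ and a stationary point $w^*$, and put $H:=J''(w^*)$. We assume the following throughout this section.

\medskip
\noindent\textbf{(H1)} For some $\kappa\ge0$, $\|\phi\|_1^2:=\langle H\phi,\phi\rangle+\kappa\|\phi\|^2$ defines an equivalent norm on $V$.
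\medskip

\noindent Then the $e_j$ form an orthonormal basis of $L^2$, and $\mu_j\to\infty$. We enlarge $\kappa$ so that $\|\phi\|\le\|\phi\|_1$, and denote the dual norm by $\|\cdot\|_{-1}$.

\medskip
\noindent\textbf{(H2)} There are $L,R>0$ such that, for $w,\tilde w\in V$ within $L^2$ distance $R$ of $w^*$,
\begin{align*}
\|(J''(w)-J''(\tilde w))\phi\|_{-1}&\le L\|w-\tilde w\|\|\phi\|_1,&&\phi\in V,\\
\|(J''(w)-J''(\tilde w))e_j\|&\le L\|w-\tilde w\|,&&1\le j\le k+1 .
\end{align*}

These hypotheses replace the $C^3$ regularity and the conditions $(\gamma_1)$--$(\gamma_2)$ of \cite{DLZZ}. Those two conditions involve only derivatives at $w^*$, whereas (H2) concerns a neighbourhood of it. The second inequality in (H2) is the nonlinear counterpart of $(\gamma_2)$. Constants $C,c>0$ may depend on $J$, $w^*$ and $k$, but not on the initial data unless stated.

Except in the statements of theorems, we translate so that $w^*=0$. Put
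\[
K(w):=J''(w)-H,\qquad N(w):=J'(w)-Hw,\qquad \R(w):=J'(w)-J''(w)w .
\]
Integrating (H2) along segments gives, for $\|w\|,\|\tilde w\|\le\rho\le R$,
\begin{equation}\label{rem}
\begin{gathered}
\|N(w)\|_{-1}+\|\R(w)\|_{-1}\le L\|w\|\|w\|_1,\qquad \|N(w)-N(\tilde w)\|_{-1}\le L\rho\|w-\tilde w\|_1,\\
\|\R(w)-\R(\tilde w)\|_{-1}\le2L\rho\|w-\tilde w\|_1+L\|w-\tilde w\|\|w\|_1 ,
\end{gathered}
\end{equation}
where each term of the first sum is at most $\frac L2\|w\|\|w\|_1$. The next lemma is proved in the Appendix.

\begin{lemma}\label{wp}
There is $\rho_0>0$, with $2\rho_0\le\min\{R,1/L\}$, such that for $\|w_0\|<\rho_0$ and orthonormal $v_i^0\in L^2$, system \eqref{fhisd} has a unique maximal solution in $C([0,\tau);L^2)\cap L^2_{\rm loc}([0,\tau);V)$ with $\|w(t)\|<\rho_0$. It depends continuously on the data, and the $v_i$ remain orthonormal. If $\tau<\infty$, then $\sup_{t<\tau}\|w\|=\rho_0$ or $\int_0^\tau(\|w\|_1^2+\sum_i\|v_i\|_1^2)\,dt=\infty$.
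\end{lemma}

We write $P=P(t)$ for the orthogonal projection onto the span of the $v_i(t)$, $Q:=I-P$, and $P^*$ for the orthogonal projection onto the span of $e_1,\dots,e_k$. We also put $\E:=\sum_i\|v_i\|_1^2\ge1$, so that $\|Pf\|_1\le\sqrt\E\|f\|$.

\subsection{The lifted system}
Let $\Lambda^j$ be the space of antisymmetric functions in $L^2(\Omega^j)$, with $\Lambda^0=\mathbb R$, and let $f_1\wedge\dots\wedge f_j:=(j!)^{-1/2}\det(f_i(x_l))$. The products $e_I=e_{i_1}\wedge\dots\wedge e_{i_j}$, for $I=\{i_1<\dots<i_j\}$, form an orthonormal basis, and we write $\xi_I:=(\xi,e_I)$. The contraction is $\iota_f\xi:=\sqrt j\,\langle f,\xi(\cdot,x_2,\dots,x_j)\rangle$, and its adjoint is $\xi\mapsto f\wedge\xi$.

For $B:V\to V'$, let $B^\wedge$ be the sum of the actions of $B$ on the $j$ variables, and put $\|\xi\|_1^2:=\langle(H+\kappa)^\wedge\xi,\xi\rangle$. We use the standard relations
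\begin{gather}
\|f\wedge\xi\|^2+\|\iota_f\xi\|^2=\|f\|^2\|\xi\|^2,\label{car}\\
\begin{gathered}
|\langle B^\wedge\xi,\xi'\rangle|\le\|B\|_{V\to V'}\|\xi\|_1\|\xi'\|_1,\qquad
\|f\wedge\xi\|_1+\|\iota_f\xi\|_1\le C(\|f\|_1\|\xi\|+\|f\|\|\xi\|_1),\\
\|\iota_f\xi\|\le\|f\|_{-1}\|\xi\|_1,\qquad|\langle f\wedge\xi,\xi'\rangle|\le\|f\|_{-1}\|\xi\|\|\xi'\|_1 .
\end{gathered}\label{ext}
\end{gather}
Identity \eqref{car} follows from $\iota_f(f\wedge\xi)+f\wedge\iota_f\xi=\|f\|^2\xi$. The bounds \eqref{ext} follow from the Cauchy--Schwarz inequality in each variable. For orthonormal $f_i\in V$ one has $\|f_1\wedge\dots\wedge f_j\|_1^2=\sum\|f_i\|_1^2$.

Let $\sigma_j:=\mu_1+\dots+\mu_j$ and $\HH:=H^\wedge-\sigma_k$. Then $\HH e_I=\mu_Ie_I$ with $\mu_I:=\sum_{i\in I}\mu_i-\sigma_k$. Given a solution and a number $m(0)>0$, define
\begin{gather*}
m(t):=m(0)\exp\int_0^t\Big(\sigma_k-\sum_i\langle J''(w)v_i,v_i\rangle\Big)ds,\\
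\omega:=m\,v_1\wedge\dots\wedge v_k\in\Lambda^k,\qquad\psi:=(w\wedge\omega,\iota_w\omega)\in\Lambda^{k+1}\oplus\Lambda^{k-1}.
\end{gather*}
Thus
\begin{equation}\label{norms}
\|\omega\|=m,\quad\|\psi\|=m\|w\|,\quad\|\omega\|_1=m\sqrt\E,\quad\|\psi\|_1\le Cm(\|w\|_1+\|w\|\sqrt\E).
\end{equation}

\begin{lemma}\label{lift}
In the weak sense,
\begin{equation}\label{lifted}
\dot\omega+\HH\omega=-K(w)^\wedge\omega,\qquad
\dot\psi+\HH\psi=-K(w)^\wedge\psi+\big(-\R(w)\wedge\omega,\ \iota_{\R(w)}\omega\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\dot v_i=-J''(w)v_i+\sum_jB_{ji}v_j$, where the matrix $B$ is upper triangular and locally integrable in time. Let $\dot U=-BU$, $U(0)=I$, and $z_i:=\sum_jU_{ji}v_j$. Then
\begin{equation}\label{z}
\dot z_i=-J''(w)z_i,\qquad z_i(0)=v_i^0 .
\end{equation}
Since $U$ is upper triangular with positive diagonal, the $v_i$ are the Gram--Schmidt orthonormalization of the $z_i$. Liouville's formula gives $\omega=m(0)e^{\sigma_kt}z_1\wedge\dots\wedge z_k$. The product rule, applied to the absolutely continuous coefficients in the basis $e_I$, yields the first equation.

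Next, $\dot w+J'(w)$ lies in the span of the $v_i$. Hence $\dot w\wedge\omega=-(J''(w)w+\R(w))\wedge\omega$, which gives the equation for $w\wedge\omega$. Finally, $\langle\dot w,z_i\rangle=\langle J'(w),z_i\rangle$, so that $\frac d{dt}(w,z_i)=\langle\R(w),z_i\rangle$. Differentiating
\[
\iota_w(z_1\wedge\dots\wedge z_k)=\sum_i(-1)^{i-1}(w,z_i)\bigwedge_{j\ne i}z_j
\]
gives the equation for $\iota_w\omega$.
\end{proof}

Put $\mathbf e_0:=e_1\wedge\dots\wedge e_k$ and $\mathbf e_1:=e_1\wedge\dots\wedge e_{k-1}\wedge e_{k+1}$. Let $\omega_l:=(\omega,\mathbf e_l)$ and $\omega_\perp:=\omega-\omega_0\mathbf e_0$. If $\mu_k<0<\mu_{k+1}$, then
\begin{equation}\label{gap}
\HH\mathbf e_l=l\nu\,\mathbf e_l\ \ (l=0,1),\qquad\HH\ge\nu\ \text{ on }\Lambda^k\cap\mathbf e_0^\perp,\qquad\HH\ge\alpha\ \text{ on }\Lambda^{k\pm1}.
\end{equation}
For quadratic $J$, therefore, $\omega_0$ is conserved and $\psi$ decays, whatever the directions are. This bounds $\|w\|=\|\psi\|/\|\omega\|$. The next two lemmas extend the argument to general $J$.

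\begin{lemma}\label{diff}
Every solution satisfies
\begin{gather}
\E\le C-2\dot m/m,\qquad\frac d{dt}\|w\|^2+\frac12\|w\|_1^2\le C\E\|w\|^2,\label{energy}\\
|\dot\psi_I+\mu_I\psi_I|\le C_I\|\psi\|\|w\|_1\sqrt\E,\qquad|I|=k\pm1 .\label{coef}
\end{gather}
If $\mu_k<0<\mu_{k+1}$, then also
\begin{gather}
\frac d{dt}\|\psi\|\le(-\alpha+C\|w\|\E)\|\psi\|,\label{psi}\\
|\dot\omega_l+l\nu\omega_l|\le kL\|\psi\|\ \ (l=0,1),\qquad\frac d{dt}\|\omega_\perp\|\le(-\nu+C\|w\|)\|\omega_\perp\|+kL\|\psi\| .\label{omega}
\end{gather}
\end{lemma}

\begin{proof}
Let $q:=\sum_i\langle Hv_i,v_i\rangle-\sigma_k=\E-k\kappa-\sigma_k$. By (H2), $|q+\dot m/m|\le L\|w\|\E\le\E/2$. This gives the first inequality in \eqref{energy}. Estimate \eqref{coef} follows from \eqref{lifted}, together with \eqref{rem}, \eqref{ext} and \eqref{norms}.

From \eqref{fhisd}, $\frac12\frac d{dt}\|w\|^2=-\langle Hw+N(w),Qw-Pw\rangle$. The term with $N$ is at most $L\|w\|(\|Qw\|_1^2+\|Pw\|_1^2)$. Hence
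\[
\frac12\frac d{dt}\|w\|^2\le-(1-L\|w\|)\langle HQw,Qw\rangle+\langle HPw,Pw\rangle+C\E\|w\|^3 .
\]
Since $\|w\|_1^2\le2\|Qw\|_1^2+2\E\|w\|^2$, the second inequality in \eqref{energy} follows.

By Ky Fan's principle \cite{Fan}, the trace of the form $H$ on any $j$-dimensional subspace of $V$ is at least $\sigma_j$. Apply this after adding $Qw$ to the range of $P$, and after removing $Pw$ from it. We get
\[
\langle HQw,Qw\rangle\ge(\mu_{k+1}-q)\|Qw\|^2,\qquad\langle HPw,Pw\rangle\le(\mu_k+q)\|Pw\|^2 .
\]
If $\mu_k<0<\mu_{k+1}$, it follows that $\frac12\frac d{dt}\|w\|^2\le(-\alpha-\dot m/m+C\|w\|\E)\|w\|^2$. This is \eqref{psi}.

The second inequality in (H2) gives $\|K(w)^\wedge\mathbf e_l\|\le kL\|w\|$. Testing \eqref{lifted} with $\mathbf e_l$ proves the first part of \eqref{omega}. Testing with $\omega_\perp$ gives
\[
\frac12\frac d{dt}\|\omega_\perp\|^2\le-(1-L\|w\|)\langle\HH\omega_\perp,\omega_\perp\rangle+C\|w\|\|\omega_\perp\|^2+kL\|\psi\|\|\omega_\perp\| ,
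\]
and \eqref{gap} completes the proof.
\end{proof}

\begin{lemma}\label{apriori}
Let $\mu_k<0<\mu_{k+1}$. There is $\rho_1\in(0,1]$ with the following property. Let $r>0$, $l\in\{0,1\}$, and suppose that
\[
\|w_0\|\le r,\qquad 0<b\le|\omega_l(0)|,\qquad m(0)\le1,\qquad\eta(t):=\frac rb\,e^{(l\nu-\alpha)t}\le\rho\le\rho_1\ \text{ on }[0,T].
\]
Then the solution exists on $[0,T]$, and there
\begin{gather}
\|\psi\|\le2re^{-\alpha t},\qquad m\ge|\omega_l|\ge\tfrac12be^{-l\nu t},\label{boot}\\
\|w\|\le4\eta,\qquad\int_0^T\|w\|_1^2\,dt\le C\rho^2,\qquad\|\omega_\perp\|\le C\big(e^{-\nu t}\|\omega_\perp(0)\|+re^{-\alpha t}\big).\label{cons}
\end{gather}
\end{lemma}

\begin{proof}
Take $4\rho_1<\rho_0$. Since $|l\nu-\alpha|\ge\alpha$, we have $\int_0^T\eta\le\rho/\alpha$. Suppose that \eqref{boot} holds on $[0,t]$. Then $\|w\|\le2re^{-\alpha s}/m\le4\eta$ there. By \eqref{energy} and an integration by parts,
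\[
\int_0^t\|w\|\E\,ds\le C\int_0^tre^{-\alpha s}\Big(\frac1m+\frac d{ds}\frac1m\Big)ds\le C\eta(t)+C\int_0^t\eta\,ds\le C\rho .
\]
For small $\rho_1$, \eqref{psi} and \eqref{omega} now give the strictly better bounds
\[
\|\psi(t)\|\le re^{-\alpha t+C\rho}\le\tfrac32re^{-\alpha t},\qquad|e^{l\nu t}\omega_l(t)-\omega_l(0)|\le2kLb\int_0^t\eta\,ds\le\frac b4 .
\]
By continuity, \eqref{boot} holds on $[0,T]\cap[0,\tau)$. On this set $m$ is bounded below, so $\E$ is integrable by \eqref{energy}. The same estimate gives $\int\|w\|_1^2\le2r^2+C\rho\int\|w\|\E\le C\rho^2$. Thus $\tau>T$ by Lemma \ref{wp}. The bound for $\omega_\perp$ follows from \eqref{omega} and Gronwall's inequality, because $\int\|w\|\le C$ and $\nu>\alpha$.
\end{proof}

\subsection{Nonlinear stability}
We can now characterize the initial directions from which the FHiSD is effective.

\begin{theorem}\label{main}
Assume (H1)--(H2), and let $v_1^0,\dots,v_k^0\in L^2(\Omega)$ be orthonormal. The following are equivalent.
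\begin{itemize}
\item[$(a)$] There are $C_0,\beta,\epsilon_0>0$, possibly depending on the $v_i^0$, such that for every $w_0\in L^2(\Omega)$ with $\|w_0-w^*\|<\epsilon_0$ the solution of \eqref{fhisd} is global and $\|w(t)-w^*\|\le C_0e^{-\beta t}\|w_0-w^*\|$.
\item[$(b)$] $w^*$ is a nondegenerate index-$k$ saddle point and $\Delta>0$.
\end{itemize}
In this case the largest admissible $\beta$ is $\alpha$. If $\|w_0-w^*\|\le\rho_1\Delta$, the solution is global and
\begin{equation}\label{rate}
\begin{aligned}
\|w(t)-w^*\|&\le4\Delta^{-1}e^{-\alpha t}\|w_0-w^*\|,\\
\|P(t)-P^*\|&\le C\Delta^{-1}\big(e^{-\nu t}\sqrt{1-\Delta^2}+e^{-\alpha t}\|w_0-w^*\|\big),
\end{aligned}
\end{equation}
where $\rho_1$ and $C$ do not depend on the directions. Moreover, each $v_i(t)$ converges in $L^2$ to an eigenfunction with negative eigenvalue. If $\mu_1<\dots<\mu_k$, the whole state $(w^*,e_1,\dots,e_k)$ is locally exponentially stable for \eqref{fhisd} in $L^2$, among data with orthonormal directions.
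\end{theorem}

\begin{proof}
We take $m(0)=1$, so that $|\omega_0(0)|=\Delta$.

\medskip\noindent\textbf{Part I: $(b)$ implies $(a)$.}
Apply Lemma \ref{apriori} with $l=0$, $b=\Delta$, $r=\|w_0\|$ and arbitrary $T$ (if $w_0=0$, let $r\downarrow0$). This gives the first estimate in \eqref{rate}. The number $|\omega_0|/m$ is the product of the cosines of the principal angles between the ranges of $P$ and $P^*$. The norm $\|P-P^*\|$ is the sine of the largest of these angles. Hence $\|P-P^*\|\le\|\omega_\perp\|/m$, and the second estimate follows from \eqref{boot}--\eqref{cons}.

\medskip\noindent\textbf{Part II: $(a)$ implies $(b)$ and $\beta\le\alpha$.}
Among the $k$-element sets $I$ with $\omega_I(0)\ne0$, choose one that minimizes $\mu_I$. Then $0<\|e^{-t\HH}\omega(0)\|\le e^{-\mu_It}$. Fix $j\ge1$ and $t>0$, take $w_0=\epsilon e_j$, and let $\epsilon\downarrow0$.

By $(a)$, $\|w\|\le C_0\epsilon$. The first inequality in \eqref{energy}, multiplied by $m^2$, bounds $m$ on $[0,t]$ and $\int_0^t\|\omega\|_1^2$ independently of $\epsilon$. So the right-hand side of the equation for $\omega$ is $O(\epsilon)$ in the dual energy norm, and $\omega(t)\to e^{-t\HH}\omega(0)$. In particular, $m(t)$ stays away from zero. Then \eqref{energy} gives $\int_0^t\E=O(1)$ and $\int_0^t\|w\|_1^2=O(\epsilon^2)$.

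Let $I'=I\cup\{j\}$ if $j\notin I$, and $I'=I\setminus\{j\}$ otherwise. Then $|\psi_{I'}(0)|=\epsilon|\omega_I(0)|$, and the right-hand side of \eqref{coef} has integral $O(\epsilon^2)$. Therefore
\[
e^{-\mu_{I'}t}|\omega_I(0)|=\lim_{\epsilon\to0}\frac{|\psi_{I'}(t)|}\epsilon\le\limsup_{\epsilon\to0}\frac{m(t)\|w(t)\|}\epsilon\le C_0e^{-(\beta+\mu_I)t}.
\]
As $t$ is arbitrary, $\mu_{I'}-\mu_I\ge\beta$. This says that $\mu_j\ge\beta$ for $j\notin I$ and $\mu_j\le-\beta$ for $j\in I$. Hence $I=\{1,\dots,k\}$, statement $(b)$ holds, and $\beta\le\alpha$.

\medskip\noindent\textbf{Part III: The individual directions.}
Since $\omega_0(t)\ne0$, the range of $P(t)$ has a basis $\tilde e_j(t)$ with $P^*\tilde e_j=e_j$. By \eqref{rate}, $\tilde e_j(t)\to e_j$. Write the solutions of \eqref{z} as $z_i=\sum_jM_{ji}\tilde e_j$. Then
\[
\dot M=(A+F(t))M,\qquad A=-\operatorname{diag}(\mu_1,\dots,\mu_k),\qquad F_{jl}=-(K(w)e_j,\tilde e_l).
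\]
By (H2), $F\in L^1(0,\infty)$. Levinson's theorem \cite[Theorem 1.3.1]{East} states that such a system, with $A$ constant and diagonal, has a fundamental matrix $(I+o(1))e^{tA}$. Hence $z_i(t)=(I+o(1))e^{-tH}\bar z_i$ for a basis $\bar z_i$ of the range of $P^*$, where $o(1)$ is an operator on that range whose norm tends to zero.

The product $v_1\wedge\dots\wedge v_j$ is the normalization of $z_1\wedge\dots\wedge z_j$. It therefore has the same limit as the normalization of $e^{-tH^\wedge}(\bar z_1\wedge\dots\wedge\bar z_j)$, and this limit is an eigenvector of $H^\wedge$. The identity
\begin{equation}\label{vj}
v_j=\iota_{v_{j-1}}\cdots\iota_{v_1}(v_1\wedge\dots\wedge v_j)
\end{equation}
shows inductively that each $v_j$ converges. For every $j$, the first $j$ limits span an $H$-invariant subspace of the range of $P^*$. Each limit is thus an eigenfunction with negative eigenvalue.

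Finally, let $\mu_1<\dots<\mu_k$, and let the data lie at a small distance $\epsilon$ from $(0,e_1,\dots,e_k)$. Then $\|w\|\le C\epsilon e^{-\alpha t}$. The proof of \eqref{omega} applies to $\omega^j:=e^{\sigma_jt}z_1\wedge\dots\wedge z_j$, with $\mu_{j+1}-\mu_j$ in place of $\nu$ and $\|w\|\|\omega^j\|$ in place of $\|\psi\|$. Gronwall's inequality gives $\omega_0^j\ge1/2$ and $\|\omega_\perp^j\|\le C\epsilon e^{-\beta't}$, for any fixed positive $\beta'$ smaller than $\alpha$ and these gaps. By \eqref{vj}, $\|v_j-e_j\|\le C\epsilon e^{-\beta't}$.
\end{proof}

\subsection{Random initial directions}
From now on in this section, $\mu_k<0<\mu_{k+1}$. By \emph{Gaussian directions} we mean the Gram--Schmidt orthonormalization of independent samples $\zeta_1,\dots,\zeta_k$ of a centered Gaussian measure on $L^2(\Omega)$ with injective covariance. The covariance need not be related to $H$, and constants may now depend on it.

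Theorem \ref{main} leaves open the directions with $\Delta<\|w_0\|/\rho_1$, whose probability is of order $\|w_0\|$. We show that most of these directions also succeed. The idea is to follow the solution for a long time using $\omega_1$, and to apply the transversality criterion only at the end. For this we must know that $\omega_0$ at that late time still separates different initial directions. The following estimate resembles the cone conditions of invariant manifold theory \cite{Temam}. We write $\ell_b:=1+\log(1/b)$.

\begin{lemma}\label{compare}
There are $\rho_2\in(0,\rho_1]$ and $C_2>0$ with the following property. Let two solutions with the same $w_0$ satisfy the hypotheses of Lemma \ref{apriori} with $l=1$ and the same $r,b,T$, and let $\eta(T)\ell_b\le\rho_2$. Mark the second solution by tildes, write $\delta$ for differences, and put
\[
Z^2:=\E+\tilde\E+\eta^{-2}(\|w\|_1^2+\|\tilde w\|_1^2).
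\]
Then
\begin{gather}
\int_0^T\eta Z^2\,dt\le C\eta(T)\ell_b,\label{Z}\\
|\delta\omega_0(T)-\delta\omega_0(0)|\le\frac12|\delta\omega_0(0)|+C_2\frac rb\|\delta\omega(0)\| .\label{cone}
\end{gather}
\end{lemma}

\begin{proof}
Here $\eta=(r/b)e^{\bar\alpha t}\le1$, so $re^{-\alpha t}\le e^{-\nu t}$. For $t\le t'\le t+1$ in $[0,T]$, estimates \eqref{omega}--\eqref{cons} give
\[
m(t)\le|\omega_0(t)|+\|\omega_\perp(t)\|\le m(t')+Ce^{-\nu t}\le Cm(t')/b .
\]
By \eqref{energy}, $\int_t^{t'}\E\le C\ell_b$. Summing a geometric series, we get $\int_0^T\eta\E\le C\eta(T)\ell_b$. Since $\eta$ increases, \eqref{energy} also gives
\[
\frac d{dt}\frac{\|w\|^2}\eta+\frac{\|w\|_1^2}{2\eta}\le C\eta\E .
\]
Integration proves \eqref{Z}.

To estimate the differences, put
\[
X:=\|\delta\psi\|+\eta\|\delta\omega\|,\qquad X_1:=\|\delta\psi\|_1+\eta\|\delta\omega\|_1+ZX .
\]
We have $(\delta w\wedge\omega,\iota_{\delta w}\omega)=\delta\psi-(\tilde w\wedge\delta\omega,\iota_{\tilde w}\delta\omega)$. So \eqref{car} gives $m\|\delta w\|\le4X$, and \eqref{ext} gives $m\|Q\delta w\|_1\le\|\delta w\wedge\omega\|_1\le CX_1$. Also $m\|P\delta w\|_1\le4ZX$. Thus $m\|\delta w\|_1\le CX_1$. From \eqref{rem} and \eqref{norms} we obtain
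\[
\|\omega\|_1\le mZ,\qquad\|\psi\|_1\le Cm\eta Z,\qquad\|\R(\tilde w)\|_{-1}\le C\eta^2Z,\qquad m\|\delta\R\|_{-1}\le C\eta X_1 .
\]
Subtract the two copies of \eqref{lifted}, and test with $\eta^2\delta\omega_\perp$ and $\delta\psi$. By (H2) and \eqref{ext}, the right-hand sides are bounded by the sum of
\begin{align*}
&L\eta^2\big(\|\delta w\|\|\omega\|_1+4\eta\|\delta\omega\|_1\big)\|\delta\omega\|_1,
&&L\big(\|\delta w\|\|\psi\|_1+4\eta\|\delta\psi\|_1\big)\|\delta\psi\|_1,\\
&\|\delta\R\|_{-1}\big(m\|\delta\psi\|_1+\|\omega\|_1\|\delta\psi\|\big),
&&\|\R(\tilde w)\|_{-1}\big(\|\delta\omega\|\|\delta\psi\|_1+\|\delta\omega\|_1\|\delta\psi\|\big).
\end{align*}
Each of these four terms is at most $C\eta X_1^2$. Now let
\begin{gather*}
Y^2:=\|\delta\psi\|^2+\eta^2\|\delta\omega_\perp\|^2,\qquad S:=\max_{[0,T]}|\delta\omega_0|,\\
\mathcal D:=\langle\HH\delta\psi,\delta\psi\rangle+\eta^2\langle(\HH-\bar\alpha)\delta\omega_\perp,\delta\omega_\perp\rangle .
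\end{gather*}
Since $\dot\eta=\bar\alpha\eta$, we have shown that $\frac12\frac d{dt}Y^2+\mathcal D\le C\eta X_1^2$. By \eqref{gap}, $\mathcal D\ge\alpha Y^2$. Moreover, $X_1^2\le C(\mathcal D+Z^2Y^2+Z^2\eta^2S^2)$. For small $\rho_2$ it follows that
\[
\frac d{dt}Y^2\le(-2\alpha+C\eta Z^2)Y^2+C\eta^3Z^2S^2 .
\]
We have $Y(0)\le2(r/b)\|\delta\omega(0)\|$. Gronwall's inequality and \eqref{Z} therefore give
\[
Y(t)\le C\frac rb\,e^{-\alpha t}\|\delta\omega(0)\|+C\eta(t)S .
\]
The second inequality in (H2) yields
\[
\Big|\frac d{dt}\delta\omega_0\Big|\le kL(m\|\delta w\|+4\eta\|\delta\omega\|)\le C(Y+\eta S).
\]
Hence $S':=\max_{[0,T]}|\delta\omega_0-\delta\omega_0(0)|$ satisfies $S'\le C(r/b)\|\delta\omega(0)\|+C\rho_2S$. Since $S\le|\delta\omega_0(0)|+S'$, choosing $C\rho_2\le1/3$ proves \eqref{cone}.
\end{proof}

We also need a bound on the measure of matrices with two small minors. For $G\in\mathbb R^{k\times(k+1)}$ with columns $G_1,\dots,G_{k+1}$, let
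\[
d_0:=\det(G_1,\dots,G_k),\qquad d_1:=\det(G_1,\dots,G_{k-1},G_{k+1}).
\]
Let $c_{ij}:=\partial d_0/\partial G_{ij}$, for $i,j\le k$, be the cofactors, and let $\gamma:=\max|c_{ij}|$.

\begin{lemma}\label{minor}
For $0<s<1$ and $A_0,A_1>0$, the set of $G$ with entries in $[-2,2]$, $|d_0|\le A_0$ and $\gamma|d_1|\le A_1$ has Lebesgue measure at most $C_sA_0A_1^s$. The same bound holds with $|d_1|$ in place of $\gamma|d_1|$.
\end{lemma}

\begin{proof}
The second claim follows from the first, because $\gamma$ is bounded. For $k=1$ we have $\gamma=1$, and the first claim is clear. For $k\ge2$, it suffices to bound the standard Gaussian measure of the set.

Let $D$ be the volume spanned by $G_1,\dots,G_{k-2}$, with $D=1$ if $k=2$. Let $x,x'$ be the projections of $G_{k-1},G_k$ onto the plane orthogonal to these columns. The cofactors of column $k-1$ form a vector of length $D|x'|$. Hence
\[
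|d_0|=D|x||x'||\sin\varphi|,\qquad|d_1|=D|x||\xi|,\qquad\gamma\ge D|x'|/\sqrt k .
\]
Here $D,|x|,|x'|,\varphi,\xi$ are independent, $\varphi$ is a uniform angle, and $\xi$ is standard normal. The variables $|x|,|x'|$ have the chi distribution $\chi_2$, and $D$ is a product of independent variables $\chi_3,\dots,\chi_k$. Integrating over $\varphi$ and $\xi$ bounds the measure by
\[
CA_0A_1^s\;\mathbb E\big[D^{-1-2s}(|x||x'|)^{-1-s}\big].
\]
This expectation is finite, since $\mathbb E\chi_j^{-t}<\infty$ for $t<j$.
\end{proof}

We call a solution \emph{$\rho$-successful} if it is global and
\[
\sup_{t\ge0}\|w-w^*\|\le\rho,\qquad\int_0^\infty\|w-w^*\|_1^2\,dt\le\rho^2,\qquad\|w(t)-w^*\|+\|P(t)-P^*\|=O(e^{-\alpha t}).
\]

\begin{theorem}\label{random}
Assume (H1)--(H2), let $w^*$ be a nondegenerate index-$k$ saddle point, and start \eqref{fhisd} from a fixed $w_0$ and Gaussian directions.
\begin{itemize}
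\item[$(a)$] Let $0<s\le\theta$ with $s<1$. If $\|w_0-w^*\|\le r$ and $0<r\le\rho\le1$, then
\[
\mathbb P(\text{the solution is not $\rho$-successful})\le C_s(r/\rho)^{1+s}.
\]
\item[$(b)$] There are $\rho_3,c>0$ and $j\in\{k,k+1\}$ such that, for $w_0=w^*+re_j$ and all small $r>0$,
\[
\mathbb P(\|w(t)-w^*\|>\rho_3\text{ for some }t)\ge cr^{1+\theta}.
\]
\end{itemize}
In particular, for each fixed small $\rho$, the worst failure probability at distance $r\to0$ has exact order $r^{1+\theta}$ if $\theta<1$, and is $r^{2-o(1)}$ if $\theta=1$.
\end{theorem}

\begin{proof}
The events are measurable by continuous dependence. The matrix $G=((\zeta_i,e_j))_{i\le k,\,j\le k+1}$ has a nondegenerate Gaussian law. Gaussian regression gives
\begin{equation}\label{regress}
\zeta_i=\zeta_i'+\sum_{j\le k+1}G_{ij}f_j .
\end{equation}
Here the $f_j$ are deterministic, with $(f_j,e_l)=\delta_{jl}$ for $l\le k+1$. The $\zeta_i'$ are centered Gaussian, independent of $G$, and orthogonal to $e_1,\dots,e_{k+1}$. Let $F:=\max\|f_j\|\ge1$.

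We choose $m(0)$ so that $\omega(0)=\zeta_1\wedge\dots\wedge\zeta_k$. Then $\omega_l(0)=d_l(G)$. If all $\|\zeta_i\|\le1$, then $m(0)\le1$, and changing one entry of $G$ by $h$ changes $\omega(0)$ by at most $F|h|$.

\medskip\noindent\textbf{Part I: Necessary conditions for failure.}
Put $\varrho:=c\rho$ with $c\le\rho_2$ small. If Lemma \ref{apriori} applies with the bound $\varrho$ on $[0,T]$, and again with $l=0$ from time $T$ on, then the solution is $\rho$-successful. Let $\epsilon:=r/\varrho\ge r$. We may assume $\epsilon\le1$, since otherwise $(a)$ is trivial.

Consider an unsuccessful solution with all $\|\zeta_i\|\le1$. Lemma \ref{apriori} with $l=0$ and $b=\epsilon$ shows that
\begin{equation}\label{F1}
|d_0|<\epsilon .
\end{equation}
Suppose in addition that $|d_1|\ge b\ge\epsilon\ell_b$. Define $T_b\ge0$ by $e^{\bar\alpha T_b}=b/(\epsilon\ell_b)$. Lemma \ref{apriori} applies with $l=1$ on $[0,T_b]$, where $\eta(T_b)=\varrho/\ell_b$. If $\|\psi(T_b)\|<\varrho|\omega_0(T_b)|$, we could restart at $T_b$ with $l=0$, after normalizing $m$, and the solution would be successful. Hence
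\begin{equation}\label{F2}
|\omega_0(T_b)|\le2\epsilon e^{-\alpha T_b}=2\epsilon(\epsilon\ell_b/b)^\theta\le2\epsilon(\epsilon\ell_b/b)^s .
\end{equation}

\medskip\noindent\textbf{Part II: Proof of $(a)$.}
Fix the $\zeta_i'$. Let $\mathcal U$ be the set of $G$ with $d_1\ne0$ and all $\|\zeta_i\|\le1$ for which the solution is unsuccessful. We claim that its Lebesgue measure satisfies $|\mathcal U|\le C\epsilon^{1+s}$, uniformly in the $\zeta_i'$.

Fix $s'\in(s,1)$ and $A:=\max\{1,4C_2F\}$. To each $G\in\mathcal U$ assign the number $b\in\{1,\frac12,\frac14,\dots\}$ with $b\le|d_1|<2b$. If $b<\epsilon\ell_b$, then $|d_1|\le2\epsilon\ell_\epsilon$. If $\gamma b<A\epsilon$, then $\gamma|d_1|\le2A\epsilon$. By \eqref{F1} and Lemma \ref{minor}, these two parts of $\mathcal U$ have measure at most $C\epsilon(\epsilon\ell_\epsilon)^{s'}\le C\epsilon^{1+s}$. The rest is covered by the sets
\[
\mathcal U_{bij}:=\{G\in\mathcal U:\ b\le|d_1|<2b,\ |c_{ij}|b\ge A\epsilon\},\qquad b\ge\epsilon\ell_b,\quad i,j\le k .
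\]

Consider a line on which only $G_{ij}$ varies and which meets $\mathcal U_{bij}$. The cofactor $c_{ij}$ is constant on this line. For two of its points in $\mathcal U_{bij}$ at distance $h$, estimate \eqref{cone} gives
\[
|\delta\omega_0(T_b)|\ge\tfrac12|c_{ij}|h-C_2F(r/b)h\ge\tfrac14|c_{ij}|h .
\]
By \eqref{F2}, the line meets $\mathcal U_{bij}$ in a set of diameter at most $16\epsilon(\epsilon\ell_b/b)^s/|c_{ij}|$. On the other hand, the segment of half-length $\epsilon/|c_{ij}|\le b$ around any point of this set lies in
\[
\mathcal W_b:=\{G:\ \text{all entries lie in }[-2,2],\ |d_0|\le2\epsilon,\ |d_1|\le Cb\}.
\]
Fubini's theorem and Lemma \ref{minor} therefore give
\[
|\mathcal U_{bij}|\le8(\epsilon\ell_b/b)^s|\mathcal W_b|\le C\epsilon^{1+s}\ell_b^s\,b^{s'-s}.
\]
The sum over the dyadic values of $b$ converges, which proves the claim.

Scaling all $\zeta_i$ by a common positive factor does not change the directions. So the unsuccessful $G$ with $\max\|\zeta_i\|\le M$ have measure at most $CM^{k(k+1)}\epsilon^{1+s}$. On the shell $j-1\le|G|<j$ we may take $M=\max\|\zeta_i'\|+Cj$, and the density of $G$ is at most $Ce^{-cj^2}$. We sum over $j$ and take the expectation over the $\zeta_i'$, which have all moments. This proves $(a)$.

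\medskip\noindent\textbf{Part III: Proof of $(b)$.}
If $\alpha=|\mu_k|$, take $j=k+1$ and $I=\{1,\dots,k-1\}$. Otherwise take $j=k$ and $I=\{1,\dots,k+1\}$. In both cases $\mu_I=\alpha$ and $|\psi_I(0)|=r|d_1|$.

We work on the event $\max\|\zeta_i'\|\le1/4$, which has positive probability. Let $G^0$ have the entries $G^0_{ii}=G^0_{k,k+1}=1/(2F)$ for $i<k$, and zeros elsewhere. At $G^0$ we have $d_0=0$, $c_{kk}>0$ and $d_1=(2F)^{-k}=:2b$. Choose a box around $G^0$, independent of $r$, on which $\|\zeta_i\|\le1$ and $d_1\ge b$. By making it thin in the other coordinates, we can arrange that $d_0\ge c$ and $d_0\le-c$ on its two faces orthogonal to the $G_{kk}$ axis.

Fix a small $\varrho\le\rho_2/\ell_b$. For small $r$, define $T>0$ by $(r/b)e^{\bar\alpha T}=\varrho$. Lemmas \ref{apriori} and \ref{compare} apply throughout the box. By \eqref{omega} and \eqref{boot}, $|\omega_0(T)-d_0|\le Cr$. Thus $\omega_0(T)$ changes sign on each segment that crosses the box parallel to the $G_{kk}$ axis. By \eqref{cone}, it is Lipschitz on this segment, uniformly in $r$. Consequently, the event that $G$ lies in the box and $|\omega_0(T)|\le e^{-\nu T}$ has probability at least $ce^{-\nu T}\ge cr^{1+\theta}$.

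On this event, \eqref{cons} gives $m(T)\le Ce^{-\nu T}$. By \eqref{coef}, \eqref{boot} and \eqref{Z},
\[
|e^{\alpha T}\psi_I(T)-\psi_I(0)|\le Cr\int_0^T\eta Z^2\,dt\le Cr\varrho\ell_b\le\frac{rb}2 ,
\]
provided $\varrho$ was chosen small enough. Hence $\|w(T)\|\ge|\psi_I(T)|/m(T)\ge crbe^{\bar\alpha T}=cb^2\varrho$. This number does not depend on $r$, and we take $\rho_3$ to be half of it.
\end{proof}

\begin{remark}
The proofs also apply with $V=L^2=\mathbb R^N$ and $1\le k<N$. There (H1) is automatic, and (H2) means that the Hessian is Lipschitz near $w^*$. Theorems \ref{main} and \ref{random} thus hold for the classical HiSD with equal relaxation parameters.
\end{remark}

\section{Effectiveness of FHiSD for optimal control}\label{sec4}
We now take $J=\hat J$ and write $u$ for the primary variable. The boundedness of the eigenfunctions, which is a hypothesis in \cite[Theorem 4.3]{DLZZ}, is obtained in the proof.

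\begin{theorem}\label{control}
Let $u^*$ be a stationary point of \eqref{ocp}--\eqref{state}.
\begin{itemize}
\item[$(a)$] Let $n\le3$, and let Assumptions A and C hold. Then (H1)--(H2) hold at $u^*$, so Theorems \ref{main} and \ref{random} apply. If $u^*$ is a nondegenerate index-$k$ saddle point, the solutions in \eqref{rate} and all successful solutions satisfy
\begin{equation}\label{H1rate}
\|u(t)-u^*\|_{H^1}+\|y_{u(t)}-y_{u^*}\|_{H^2}=O(e^{-\alpha t})\quad\text{as }t\to\infty .
\end{equation}
\item[$(b)$] Let $n=1$, let Assumptions A and B hold, and let $u^*$ be a nondegenerate index-$k$ saddle point. Let $u_0\in V$ and $r:=\|u_0-u^*\|_{H^1}$. There is $c>0$ such that, for transversal directions $v_i^0\in V$ with
\[
r\le c\,\Delta\Big(\sum_i\|v_i^0\|_{H^1}^2\Big)^{-1/2},
\]
the FHiSD has a global solution satisfying \eqref{rate} and \eqref{H1rate}. For Gaussian directions with samples in $V$ and any $0<s<\theta$, it has a global solution satisfying \eqref{H1rate} with probability at least $1-C_sr^{1+s}$.
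\end{itemize}
\end{theorem}

\begin{proof}
We write $w=u-u^*$.

\medskip\noindent\textbf{Part I: Proof of $(a)$.}
Since $S_{u^*}$ is bounded on $L^2$, \eqref{hess} gives (H1). It also shows that each $e_j$ solves a Poisson problem with $L^2$ data, so $e_j\in H^2\hookrightarrow L^\infty$. The integral in \eqref{Slip} is at most $\|u-\tilde u\|\|\phi\|_{L^4}\|\chi\|_{L^4}$. It is also at most $\|u-\tilde u\|\|\phi\|_{L^\infty}\|\chi\|$. As $V\hookrightarrow L^4$, these two bounds give (H2).

By Lemma \ref{lip}, $K(w)$ is uniformly bounded on $L^2$. So $\omega$ is a strong solution of \eqref{lifted} for $t>0$. We use the classical computation for the Dirichlet quotient $q=\langle\HH\omega,\omega\rangle/m^2$, cf.\ \cite{Gh}:
\[
m^2\dot q=-2\|(\HH-q)\omega\|^2-2\big(K(w)^\wedge\omega,(\HH-q)\omega\big)\le\tfrac12\|K(w)^\wedge\omega\|^2 .
\]
Recall that $q-\E$ is constant. Next, \eqref{fhisd} gives $\|\dot w+(H+\kappa)w\|\le C\sqrt\E\|w\|_1$. Thus $w$ is also a strong solution for $t>0$, and we may test with $(H+\kappa)w$. Together,
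\begin{equation}\label{strong}
\dot\E\le C\|K(w)\|^2,\qquad\frac d{dt}\|w\|_1^2\le C\E\|w\|_1^2 .
\end{equation}
For data in $V$, these inequalities hold from $t=0$. Similar bounds for $k=1$ appear in \cite[Lemma 3.1]{ZZZ1}.

For the solutions in question, Lemma \ref{apriori} applies with $l=0$ from some time on. Hence $m$ is bounded above and away from zero, and $\int_t^{t+1}\E=O(1)$ by \eqref{energy}. By \eqref{strong}, $\E$ is bounded for large $t$. Then \eqref{energy} gives $\int_t^{t+1}\|w\|_1^2=O(e^{-2\alpha t})$, and \eqref{strong} turns this into a pointwise bound. With Lemma \ref{lip}, this proves \eqref{H1rate}.

\medskip\noindent\textbf{Part II: Proof of $(b)$.}
Choose $h\in C_c^\infty(\mathbb R)$ with $h(\xi)=\xi$ for $|\xi|\le\|u^*\|_{L^\infty}+2$. Then $g(x,h(u))$ satisfies Assumption C, so $(a)$ applies to the truncated problem. A solution of the truncated FHiSD solves the original one if $\|w(t)\|_{L^\infty}\le1$ for all $t$.

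Since $n=1$, \eqref{Slip} gives $\|K(w)\|\le C\|w\|_{L^\infty}\le C\|w\|_1$. If $\int_0^\infty\|w\|_1^2\le\rho^2\le1$, then \eqref{strong} yields $\E\le C\E(0)$ and
\[
\sup_{t\ge0}\|w(t)\|_{L^\infty}^2\le C\big(r^2+\E(0)\rho^2\big).
\]
For transversal directions, \eqref{cons} allows $\rho=Cr/\Delta$. This proves the first claim.

For Gaussian directions, $\E(0)=\|\zeta_1\wedge\dots\wedge\zeta_k\|_1^2/\|\zeta_1\wedge\dots\wedge\zeta_k\|^2$ has moments of all orders. Indeed, the numerator has all moments by Fernique's theorem. Projection onto $e_1,\dots,e_j$ bounds $\|\zeta_1\wedge\dots\wedge\zeta_k\|$ below by a positive multiple of a product of independent variables $\chi_{j-k+1},\dots,\chi_j$. As $j$ is arbitrary, the denominator has all negative moments.

We may assume that $r>0$ is small. Choose $s<s'<\theta$ and $\varepsilon>0$ with $(1-\varepsilon)(1+s')\ge1+s$, and put $\rho=r^\varepsilon$. By Theorem \ref{random}, the truncated solution is $\rho$-successful outside an event of probability $O(r^{1+s})$. By Markov's inequality, the event $\E(0)\rho^2>c$ also has probability $O(r^{1+s})$. Outside these two events, $\|w\|_{L^\infty}\le1$ for all $t$.
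\end{proof}

\section{Examples}\label{sec5}
Let $k=1$, $\Omega=(0,\pi)$ and $H=-\partial_x^2-1-a$, with $3/2<a<3$. Then $\mu_j=j^2-1-a$, $\nu=3$ and $1+\theta=3/a$, so $\theta$ takes every value in $(0,1)$. For $J_0(w)=\frac12\langle Hw,w\rangle$, the lifted system is linear. With $z(t)=e^{-tH}v_1^0$, it gives the exact solution
\begin{equation}\label{exact}
v_1(t)=\frac{z(t)}{\|z(t)\|},\qquad w(t)=Q(t)e^{-tH}w_0+(w_0,v_1^0)\frac{z(t)}{\|z(t)\|^2}.
\end{equation}

\subsection{Dependence on transversality}
Take $J=J_0$, $v_1^0=\Delta e_1+\sqrt{1-\Delta^2}\,e_j$ with $j\ge2$, and $w_0=rv_1^0$. At the time when $e^{(a+\mu_j)t}=1/\Delta$, we have $\|z(t)\|\le\sqrt2e^{-\mu_jt}$. Hence
\[
\|w(t)\|\ge\frac r{\sqrt2}\,\Delta^{-\mu_j/(a+\mu_j)} .
\]
Since $\mu_j\to\infty$, the factor $\Delta^{-1}$ in the first estimate of \eqref{rate} cannot be replaced by $C\Delta^{-p}$ with $p<1$. Likewise, an initial distance of order $\Delta^p$ does not keep the solutions in any fixed ball.

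\subsection{Convergence to another saddle point}
Theorem \ref{random}$(b)$ shows that solutions leave a fixed ball, but they could return later. We show that the exponent $1+\theta$ cannot be improved in general even if only eventual convergence is required.

Let $J(w)=J_0(w)+\Phi((w,e_1),(w,e_2))$. Here $\Phi\in C_c^\infty(\mathbb R^2)$ is even in its second argument and vanishes when its first argument is at most $1/2$. Writing $f(\xi)=J(\xi e_1)$, we choose $\Phi$ so that
\[
f'<0\ \text{ on }(0,1),\qquad f'(1)=0<f''(1),\qquad\mu_2+\partial_2^2\Phi(1,0)<0 .
\]
Then $e_1$ is a nondegenerate index-1 saddle point with unstable direction $e_2$, and (H1)--(H2) hold at both $0$ and $e_1$. The FHiSD is locally well-posed for data of any size; see the Appendix. The solution from $(e_1/4,e_2)$ is $(\xi(t)e_1,e_2)$ with $\dot\xi=-f'(\xi)$, so it tends to $(e_1,e_2)$. By continuous dependence and Theorem \ref{main}, all solutions from a neighbourhood $\mathcal N$ of $(e_1/4,e_2)$ satisfy $w(t)\to e_1$.

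Now take $w_0=re_1$ and a Gaussian direction, and define $T$ by $re^{aT}=1/4$. Consider the event
\[
\|\zeta_1\|\le M,\qquad(\zeta_1,e_2)\ge1,\qquad|(\zeta_1,e_1)|\le\varepsilon e^{-3T}.
\]
For fixed large $M$ and fixed small $\varepsilon$, \eqref{regress} shows that it has probability at least $ce^{-3T}\ge cr^{1+\theta}$. On this event, the two terms of $w$ in \eqref{exact} have norms at most $1/4$ and $\varepsilon r$ on $[0,T]$. So \eqref{exact} is also the solution for $J$ on this interval. As $r\to0$,
\[
\|v_1(T)-e_2\|+\|w(T)-e_1/4\|\le C\varepsilon+o(1).
\]
The solution therefore enters $\mathcal N$. With probability at least $cr^{1+\theta}$, it converges to the saddle point $e_1$ instead of $0$.

\section{Concluding remarks}\label{sec6}
Under (H1)--(H2), the FHiSD started near a nondegenerate index-$k$ saddle point does not need approximate eigenfunctions as initial directions. Transversality is necessary and sufficient for exponential stability, and Gaussian directions fail with a probability that is superlinear in the initial distance. The results are local in the primary variable and concern continuous time. The lifting uses the fact that $w$ and the $v_i$ relax at the same rate in \eqref{fhisd}. Unequal rates, time discretizations and the precise order of the failure probability for $\theta=1$ are not treated here.

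\section*{Appendix: Proof of Lemma \ref{wp}}
Let $\mathcal X_T:=C([0,T];L^2)\cap L^2(0,T;V)$ with $T\le1$. By the standard energy method, the problem $\dot\xi+H\xi=F_1+F_2$ has a unique solution in $\mathcal X_T$, and
\[
\|\xi\|_{\mathcal X_T}\le C\big(\|\xi(0)\|+\|F_1\|_{L^2(0,T;V')}+\|F_2\|_{L^1(0,T;L^2)}\big).
\]
The product rule for $L^2$ inner products holds for such solutions. The same is true on $\Lambda^j$, which justifies the energy computations in Section \ref{sec3}.

Write \eqref{fhisd} in this form, with $\xi=(w,v_1,\dots,v_k)$ and
\[
F_1(\xi)=-(N(w),K(w)v_1,\dots,K(w)v_k).
\]
The term $F_2(\xi)$ collects the multiples of $\langle J'(w),v_i\rangle v_i$ and $\langle J''(w)v_i,v_j\rangle v_j$. Let $0<\epsilon\le\min\{\rho_0,1\}/2$. Suppose that $\xi$ and $\tilde\xi$ both satisfy $\sup\|w\|\le2\rho_0$, $\sup\|v_i\|\le2$ and $\|\xi\|_{L^2(0,T;V)}\le2\epsilon$. By (H2), \eqref{rem} and H\"older's inequality,
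\begin{align*}
\|F_1(\xi)\|_{L^2V'}+\|F_2(\xi)\|_{L^1L^2}&\le C(\rho_0+\epsilon)\epsilon,\\
\|F_1(\xi)-F_1(\tilde\xi)\|_{L^2V'}+\|F_2(\xi)-F_2(\tilde\xi)\|_{L^1L^2}&\le C(\rho_0+\epsilon)\|\xi-\tilde\xi\|_{\mathcal X_T}.
\end{align*}

Fix $\rho_0$ small. Choose $T$ so that $e^{-tH}\xi(0)$ stays within $\epsilon$ of $\xi(0)$ in $L^2$ and has $L^2(0,T;V)$ norm at most $\epsilon$. This choice is locally uniform in $\xi(0)$. The solution map is then a contraction on the ball of radius $\epsilon$ around $e^{-tH}\xi(0)$ in $\mathcal X_T$. Every solution lies in this ball when $T$ is small enough. Existence, uniqueness and continuous dependence follow.

Orthonormality is preserved, as in \cite[Lemma 3.1]{DLZZ}. Indeed, with $B$ as in the proof of Lemma \ref{lift}, the Gram matrix $\Gamma=((v_i,v_j))$ satisfies $\dot\Gamma=B^\top(\Gamma-I)+(\Gamma-I)B$, so $\Gamma\equiv I$.

Suppose that $\tau<\infty$ and that neither alternative in the lemma holds. Then $F_1\in L^2(0,\tau;V')$ and $F_2\in L^1(0,\tau;L^2)$. The solution has an $L^2$ limit at $\tau$ and can be continued, a contradiction.

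Finally, suppose that $K(w)$ is bounded and Lipschitz in $w\in L^2$ as an operator on $L^2$, as in Section \ref{sec5}. Then, on bounded sets, $F_1$ and its Lipschitz constant are $O(T)$ in $L^1(0,T;L^2)$. The same contraction argument applies with no smallness condition on $w_0$. \qed

\end{document}
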